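\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\title[Powers of the Jensen-Shannon divergence]{A short proof that powers of the Jensen-Shannon divergence above one half are not metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okamura proved that, for $\alpha>1/2$, the $\alpha$-th power of the Jensen-Shannon divergence is not a metric on the positive probability vectors of any length $n\ge 2$.
This settled a conjecture of Os\'an, Bussandri, and Lamberti.
We prove his theorem in a few lines, using only $\log u\le u-1$ and the subdivision of a segment into equal parts.
Subdivision also gives his corresponding theorem for Cauchy distributions, for every convex generator $f$ with $f(u)=c(u-1)+O((u-1)^2)$ as $u\to1$, without a formula for the $f$-divergence.
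\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A statistical divergence quantifies how much two probability distributions differ, but it seldom obeys the triangle inequality.
A suitable power of it may do so, and one then wants to know which exponents work.
For the Jensen-Shannon divergence (JSD) \cite{Lin1991}, the exponent $1/2$ gives a metric \cite{Endres2003,Osterreicher2003}, and hence so does every smaller positive exponent.

Os\'an, Bussandri, and Lamberti \cite[Conjecture 1]{Osan2018} conjectured that no exponent $\alpha\in(1/2,1)$ gives a metric between multinomial distributions.
Okamura \cite{Okamura2025} proved this for all $\alpha>1/2$.
He takes two Bernoulli distributions and their midpoint, differentiates the entropy, and uses l'Hospital's rule to show that a ratio of two divergences tends to $1/4$.
Larger sample spaces are then reached by continuity from the boundary of the simplex.
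The ratio can also be found by Taylor expansion, as Dinh, Ibrahim, Huang, and Vuong do for the Bures-Wasserstein distance in the proof of \cite[Theorem 3.3]{Dinh2026}.
In either form, this comparison of three points needs upper and lower estimates with matching leading constants, because it has no room to spare as $\alpha$ decreases to $1/2$.

The aim of this note is to give a proof that needs only a crude upper estimate.
We cut a segment into $N$ pieces instead of two.
The JSD across each piece is $O(N^{-2})$, so the triangle inequality would bound the distance between the endpoints by $O(N^{1-2\alpha})$, which tends to $0$.
The constant in the estimate is irrelevant.
We differentiate nothing, compute no asymptotic expansion, and treat all $n\ge2$ at once.

The ingredients are not new.
Subdivision is the textbook way to show that a function on an interval which is H\"older continuous with exponent greater than $1$ is constant.
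Our upper estimate, which we prove in one line, is a weak form of Tops{\o}e's comparison between the JSD and the triangular discrimination \cite{Topsoe2000}.
The closest argument we know for divergences is that of De Ponti \cite[Lemma 6]{DePonti2019}.
He works with unnormalized masses on $[0,\infty)$ and iterates a three-point inequality to bound the generator of a metric power from below.
Maximal exponents of $f$-divergences were studied earlier in \cite{Kafka1991,Osterreicher1996,Osterreicher2003}.
We recall from that literature the necessary condition $\alpha\le 1/k$ for symmetric generators with $f(u)\sim c|u-1|^k$ at $u=1$, which anticipates the threshold $1/2$.
We have not checked its exact formulation there, and we do not use it.
Our contribution is only the short direct proof.

Okamura also showed that powers $\alpha>1/2$ of $f$-divergences between Cauchy distributions are not metrics when $f$ is convex, $f(1)=0$, $f$ is $C^2$ near $1$, and $f''(1)>0$.
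For this he differentiates an integral formula of Verd\'u \cite{Verdu2023} twice.
In Section \ref{sec:Cauchy} we obtain this theorem by subdivision, directly from the densities.

\section{Framework}\label{sec:framework}

Logarithms are natural.
Another base, such as the base $2$ used in \cite{Okamura2025}, multiplies the JSD by a positive constant and does not affect whether a power of it is a metric.

For $n\ge2$, write
\[ \mathcal P_n:=\Big\{(p_1,\dots,p_n) : p_i>0,\ \sum_{i=1}^n p_i=1\Big\}. \]
The JSD between $P=(p_i)_i$ and $Q=(q_i)_i$ in $\mathcal P_n$ is the nonnegative number
\[ D_{JS}(P:Q):=\frac12\sum_{i=1}^n\left(p_i\log\frac{2p_i}{p_i+q_i}+q_i\log\frac{2q_i}{p_i+q_i}\right). \]

We use two properties of a metric $d$.
Distinct points are at positive distance, and repeated use of the triangle inequality gives
\[ d(x_0,x_N)\le\sum_{k=1}^N d(x_{k-1},x_k). \]

\section{Powers of the Jensen-Shannon divergence between multinomial distributions}\label{sec:JSD}

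The following is the main theorem of \cite{Okamura2025}.

\begin{Thm}\label{thm:multi}
For every $n\ge2$ and every $\alpha>1/2$, the function $D_{JS}(P:Q)^\alpha$ is not a metric on $\mathcal P_n$.
\end{Thm}

\begin{proof}
By $\log u\le u-1$, all $P,Q\in\mathcal P_n$ satisfy
\begin{equation}\label{eq:upper}
D_{JS}(P:Q)\le\frac12\sum_{i=1}^n\left(p_i\,\frac{p_i-q_i}{p_i+q_i}+q_i\,\frac{q_i-p_i}{p_i+q_i}\right)=\frac12\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i}.
\end{equation}
Fix $P\ne Q$ in $\mathcal P_n$, and let $m>0$ be the smallest of their coordinates.
For $N\ge1$ and $0\le k\le N$, put $R_k:=P+\frac kN(Q-P)\in\mathcal P_n$.
Each coordinate of $R_k$ is at least $m$ and changes by at most $1/N$ from one $k$ to the next, so \eqref{eq:upper} gives $D_{JS}(R_{k-1}:R_k)\le n/(4mN^2)$.
If $D_{JS}^\alpha$ were a metric, then
\[ 0<D_{JS}(P:Q)^\alpha\le\sum_{k=1}^N D_{JS}(R_{k-1}:R_k)^\alpha\le\Big(\frac{n}{4m}\Big)^{\alpha}N^{1-2\alpha} \]
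for every $N$.
This is impossible, since $1-2\alpha<0$.
\end{proof}

\begin{Rem}
(i) The JSD is symmetric and is positive for $P\neq Q$, so the axiom that fails is the triangle inequality.
Since $P\ne Q$ were arbitrary, it fails on every nondegenerate segment in $\mathcal P_n$.

(ii) The sample space need not be finite.
Let $P\ne Q$ be probability measures on any measurable space, with densities $p,q$ with respect to $\mu:=P+Q$.
Let $P_t:=(1-t)P+tQ$ have density $p_t$.
For $s,t\in[1/4,3/4]$, we have $|p_s-p_t|\le|s-t|(p+q)$ and $p_s+p_t\ge(p+q)/2$.
With integrals in place of sums, the definition of the JSD and the estimate \eqref{eq:upper} give
\[ D_{JS}(P_s:P_t)\le\frac12\int\frac{(p_s-p_t)^2}{p_s+p_t}\,d\mu\le(s-t)^2\int(p+q)\,d\mu=2(s-t)^2. \]
Cutting $[1/4,3/4]$ into $N$ equal parts as above shows that, for $\alpha>1/2$, $D_{JS}^\alpha$ is not a metric on any convex set of probability measures with at least two elements.
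\end{Rem}

\section{Powers of $f$-divergences between Cauchy distributions}\label{sec:Cauchy}

For $\sigma>0$, consider the centered Cauchy density
\[ p_{0,\sigma}(x):=\frac{\sigma}{\pi(x^2+\sigma^2)},\quad x\in\mathbb R. \]
If $\sigma\le\tau$, then $\sigma^2/\tau^2\le(x^2+\sigma^2)/(x^2+\tau^2)\le1$, and therefore
\begin{equation}\label{eq:ratio}
\frac\sigma\tau\le\frac{p_{0,\tau}(x)}{p_{0,\sigma}(x)}\le\frac\tau\sigma,\quad x\in\mathbb R.
\end{equation}
For a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and for $\sigma,\tau>0$, set
\[ D_f(p_{0,\sigma}:p_{0,\tau}):=\int_{\mathbb R}f\left(\frac{p_{0,\tau}(x)}{p_{0,\sigma}(x)}\right)p_{0,\sigma}(x)\,dx. \]
This is finite by \eqref{eq:ratio} and the continuity of $f$, and nonnegative by Jensen's inequality.

\begin{Thm}\label{thm:Cauchy}
Suppose that $f:(0,\infty)\to\mathbb R$ is convex and that, for some $c\in\mathbb R$,
\[ f(u)=c(u-1)+O((u-1)^2)\quad\text{as }u\to1. \]
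Then, for every $\alpha>1/2$, the function $(\sigma,\tau)\mapsto D_f(p_{0,\sigma}:p_{0,\tau})^\alpha$ is not a metric on $(0,\infty)$.
\end{Thm}

The expansion holds whenever $f(1)=0$ and $f$ is $C^2$ near $1$, so the theorem contains the one in \cite[Section 4]{Okamura2025}.

\begin{proof}
Choose $K,\delta>0$ such that $f(u)\le c(u-1)+K(u-1)^2$ for $|u-1|\le\delta$.
For an integer $N\ge1/\delta$ and $0\le k\le N$, put $\sigma_k:=1+k/N$.
By \eqref{eq:ratio}, the ratio $r_k:=p_{0,\sigma_k}/p_{0,\sigma_{k-1}}$ satisfies $|r_k-1|\le1/N$ on $\mathbb R$ for $1\le k\le N$.
Since $\int_{\mathbb R}(r_k-1)p_{0,\sigma_{k-1}}\,dx=0$, it follows that $D_f(p_{0,\sigma_{k-1}}:p_{0,\sigma_k})\le K/N^2$.
If $D_f^\alpha$ were a metric, then
\[ 0<D_f(p_{0,1}:p_{0,2})^\alpha\le K^\alpha N^{1-2\alpha} \]
for all large $N$, which is again impossible.
\end{proof}

\begin{Rem}
The assumption at $u=1$ cannot be omitted.
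The convex function $f(u)=|u-1|/2$ violates it, and this $f$ generates the total variation distance, which is a metric.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{Lin1991}
J. Lin, Divergence measures based on the Shannon entropy, \emph{IEEE Trans. Inform. Theory} 37 (1991), 145--151.

\bibitem{Endres2003}
D. M. Endres and J. E. Schindelin, A new metric for probability distributions, \emph{IEEE Trans. Inform. Theory} 49 (2003), 1858--1860.

\bibitem{Osterreicher2003}
F. \"Osterreicher and I. Vajda, A new class of metric divergences on probability spaces and its applicability in statistics, \emph{Ann. Inst. Statist. Math.} 55 (2003), 639--653.

\bibitem{Osan2018}
T. M. Os\'an, D. G. Bussandri, and P. W. Lamberti, Monoparametric family of metrics derived from classical Jensen-Shannon divergence, \emph{Physica A} 495 (2018), 336--344.

\bibitem{Okamura2025}
K. Okamura, Metrization of powers of the Jensen-Shannon divergence, \emph{Kybernetika} 61 (2025), 481--491; arXiv:2302.10070.

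\bibitem{Dinh2026}
T. H. Dinh, M. A. Ibrahim, H. Huang, and T. D. Vuong, Metric characterizations of transport trace divergences, arXiv:2612.10856 (2026).

\bibitem{Topsoe2000}
F. Tops{\o}e, Some inequalities for information divergence and related measures of discrimination, \emph{IEEE Trans. Inform. Theory} 46 (2000), 1602--1609.

\bibitem{DePonti2019}
N. De Ponti, Metric properties of homogeneous and spatially inhomogeneous $F$-divergences, arXiv:1902.06305 (2019).

\bibitem{Kafka1991}
P. Kafka, F. \"Osterreicher, and I. Vincze, On powers of $f$-divergences defining a distance, \emph{Studia Sci. Math. Hungar.} 26 (1991), 415--422.

\bibitem{Osterreicher1996}
F. \"Osterreicher, On a class of perimeter-type distances of probability distributions, \emph{Kybernetika} 32 (1996), 389--393.

\bibitem{Verdu2023}
S. Verd\'u, The Cauchy distribution in information theory, \emph{Entropy} 25 (2023), 346.

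\end{thebibliography}

\end{document}
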